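# Two Subpulses Suffice for Pulse-Based Quantum Neural Networks, Except on Chains and Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pulse-based quantum neural network is usually driven by piecewise-constant controls, and each constant subpulse is counted as one layer of gates. We ask how much a subpulse is really worth when its amplitude is unrestricted. For qubits with transverse drives and tunable Ising couplings, the answer depends on the connectivity, although every connected device is fully controllable. If some qubit has three neighbors, two subpulses on $O(\log(L/\epsilon))$ qubits approximate every $L$-Lipschitz function within $\epsilon$ in time $O(L/\epsilon)$, and only one amplitude depends on the target. In the same time, chains, rings and gate-based models need exponentially more parameters, and no connectivity allows a single subpulse to match this performance. The width of the construction is optimal up to a constant factor and its duration up to a logarithm. Its amplitude is exponential in a power of $L/\epsilon$, which is shown to be unavoidable.

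## 1 Introduction

Quantum machine learning on noisy hardware has to work with few qubits and short evolution times. Most quantum neural networks (QNNs) are circuits in which trainable gates alternate with data-encoding gates [2,3]. Pulse-based QNNs instead train the control fields directly, while the data Hamiltonian stays on.

Tao, Hu and Wu [1] showed that such a model is a universal approximator when it is ensemble controllable. They regard each constant subpulse as a layer, simulate a ring of Ising-coupled qubits, and compare pulses with gates at equal numbers of parameters. However, a gate angle matters only modulo $2\pi$, whereas the evolution under many noncommuting controls need not be periodic in their common amplitude. This raises a question: what can a *bounded* number of subpulses express?

For gate-based models, the cost of approximation is well understood. One encoding layer is asymptotically universal if the trainable blocks may be arbitrary global unitaries [3]. Explicit circuits have quantitative error bounds [4], and optimal numbers of encoding gates are now known for trigonometric polynomials [5]. The number of gates grows polynomially with the inverse error for Lipschitz targets, as covering-number estimates [6] force it to.

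For pulse-based models, the existing criteria are Lie-algebraic [1,7]. They do not count subpulses, and they do not distinguish between fully controllable devices. A recent study found that tuning the pulses inside a fixed circuit changes its global expressibility very little [8].

Three other lines of work are relevant. Classical networks of fixed size can be made universal by means of irrational windings on a torus [9], an idea that we borrow. Lee, Pilatowsky-Cameo and Choi [10] proved that generic local Hamiltonians have no spectral resonances of any order. Our control Hamiltonians are not generic in that sense, because on a tree their spectra are symmetric about zero. Finally, chains and rings are the exceptional graphs for matchgates [11] and for several dynamical Lie algebras [12]. In our setting the Lie algebra is $su(2^n)$ on every connected graph, so the exception has to come from the individual subpulses.

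In this paper we show that two subpulses are exponentially more economical than gates on every connected graph other than a chain or a ring. On chains and rings the advantage in parameter count is at most polynomial, even with unbounded amplitudes. We know of no earlier separation of this kind. It concerns expressivity only, and the amplitudes involved are far beyond experimental reach.

Section 2 defines the model, Section 3 gives the two-subpulse construction, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 From infinitely deep to shallow pulse-based models

Let $G=(V,\mathcal E)$ be a connected graph on $n$ qubits, and put $d=2^n$. We call $G$ *branched* if it has a vertex of degree at least three. Otherwise it is a chain or a ring.

Let $X_v,Y_v,Z_v$ be the Pauli operators. The control Hamiltonians form the real space
$$\mathcal H_G=\operatorname{span}\{X_v,\ Y_v,\ Z_uZ_v:\ v\in V,\ uv\in\mathcal E\}$$
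of dimension $p=2n+|\mathcal E|$. Coefficients in this basis are called *amplitudes*. The input $x\in[-1,1]$ is uploaded through $D=\sum_vZ_v$.

A pulse $\Theta$ consists of $K$ subpulses $H_k\in\mathcal H_G$ with lengths $\tau_k\ge0$ and $\sum_k\tau_k\le T$. For a fixed readout qubit $o$, its output is
$$f(x;\Theta)=\langle0|^{\otimes n}U(x)^\dagger Z_oU(x)|0\rangle^{\otimes n},\qquad U(x)=e^{-i\tau_K(xD+H_K)}\cdots e^{-i\tau_1(xD+H_1)}.$$
When $G$ is a ring, this is the multi-qubit Hamiltonian of [1].

Throughout, $L\ge1$, $T\ge1$ and $0<\epsilon\le1/2$, and $C,c$ denote positive absolute constants. A model is *$(L,\epsilon)$-expressive* if every $L$-Lipschitz function $f_0:[-1,1]\to[-1,1]$ is uniformly within $\epsilon$ of one of its outputs. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

To separate the control from the data, define for Hermitian $H$ and $B$
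$$W_H(B)=e^{-i(H+B)}e^{iH},\qquad \Sigma_H(t)=\int_0^te^{-iuH}Be^{iuH}\,du .$$
Each subpulse then factors as
$$e^{-i\tau(xD+H)}=W_{\tau H}(\tau xD)\,e^{-i\tau H}.\tag{1}$$
The first factor is controlled by a known integration by parts [13].

**Lemma 1.** *If $\|B\|\le b$, then*
$$\|W_H(B)-W_{H'}(B)\|\le(1+2b)\max_{0\le t\le1}\|\Sigma_H(t)-\Sigma_{H'}(t)\|.$$
*The same bound holds with $W_{H'}(B)$ and $\Sigma_{H'}$ replaced by $I$ and $0$.*

**Proof:** The unitary $W_1(t)=e^{-it(H+B)}e^{itH}$ satisfies $\dot W_1=-iW_1\dot\Sigma_H$. Define $W_2$ likewise from $H'$, or take $W_2=I$. Then
$$\frac{d}{dt}(W_1W_2^\dagger)=-iW_1(\dot\Sigma_H-\dot\Sigma_{H'})W_2^\dagger .$$
Integrate by parts over $[0,1]$ and use $\|\dot W_j\|\le b$. ∎

## 3 Branched connectivity for the expressivity of two subpulses

A star illustrates the mechanism. Drive its center with $hX$ and couple the leaves to it with strengths $1,2,4,\dots$. The energies are $\pm\sqrt{h^2+j^2}$ for exponentially many odd integers $j$, and for generic $h$ the positive ones are rationally independent. As the overall amplitude grows, the subpulse therefore winds densely around a torus of exponential dimension and can store a lookup table. It turns out that one branch point, anywhere in the device, has the same effect.

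**Theorem 2.** *Let $G$ be branched and $n\ge C\log(L/\epsilon)$. For any readout qubit, the model with two subpulses of equal length $\tau=52L/\epsilon$ and amplitudes at most $\exp(2^{10n})$ is $(L,\epsilon)$-expressive. Only $O(n)$ amplitudes are nonzero, and only the overall scale of the second subpulse depends on the target.*

### 3.1 The spectrum on a branched tree

Fix a tree on $V$ and consider
$$H(h,J)=\sum_vh_vX_v+\sum_{uv}J_{uv}Z_uZ_v ,$$
where the second sum runs over its edges. For $s\in\{\pm1\}^V$, let $|s\rangle$ be the product of the states $|\pm\rangle$ with $X_v|s\rangle=s_v|s\rangle$, so that $Z_v$ flips $s_v$.

Call $h$ *regular* if the numbers $s\cdot h$ are distinct. Near $(h,0)$ with $h$ regular, there are analytic eigenvalues $E_s$ and real unit eigenvectors $|\psi_s\rangle$ that reduce to $s\cdot h$ and $|s\rangle$ at $J=0$. Their Taylor coefficients in $J$ are rational functions of $h$. Hence an identity that holds near one such point holds near all of them, and we denote such identities by $\equiv$.

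Put $\chi_S(s)=\prod_{v\in S}s_v$ and $X_S=\prod_{v\in S}X_v$, and expand
$$E_s=\sum_{S\subseteq V}\omega_S\,\chi_S(s).$$
Let $\mathcal O$ be the family of proper subsets of $V$ of odd size.

**Proposition 3.** *On a branched tree, the functions $\omega_S(h,J)$ with $S\in\mathcal O$ are linearly independent over $\mathbb R$. All other $\omega_S$ vanish identically.*

**Proof:** We first use three symmetries that are present on every tree.

Color the tree with two colors, and take the product of $Y_v$ over one color and $Z_v$ over the other. This operator anticommutes with $H$ and maps $|\psi_s\rangle$ to $|\psi_{-s}\rangle$ up to a phase. It commutes or anticommutes with each $Z_u$. Therefore
$$E_{-s}\equiv-E_s,\qquad |\langle\psi_{-a}|Z_u|\psi_{-b}\rangle|^2\equiv|\langle\psi_a|Z_u|\psi_b\rangle|^2,\tag{2}$$
and $\omega_S\equiv0$ for even $|S|$. Next, $X_V$ commutes with $H$, so $\omega_V=d^{-1}\operatorname{tr}(X_VH)=0$ for $n\ge2$.

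Finally, conjugation by $Z_v$ shows that reversing the sign of $h_v$ multiplies $\omega_S$ by $-1$ if $v\in S$, and by $+1$ otherwise. Different $\omega_S$ thus have different parities in $h$, and the nonzero ones are linearly independent. It remains to show that $\omega_S\not\equiv0$ for $S\in\mathcal O$.

*Attaching a leaf.* Suppose that the tree arises from a tree on $V'=V\setminus\{v\}$ by joining $v$ to $u$ with coupling $\lambda$. Let $E'_a$ and $|\psi'_a\rangle$ refer to the smaller tree, and put $M_{ab}=|\langle\psi'_a|Z_u|\psi'_b\rangle|^2$. By second-order perturbation theory, the coefficient of $\lambda^2$ in $E_{(a,\pm)}$ is $\sum_bM_{ab}/(E'_a-E'_b\pm2h_v)$. The coefficient of $\lambda^2$ in $d\,\omega_S$ is therefore
$$\sum_{a,b}\frac{M_{ab}\,[\chi_S(a,+)-\chi_S(b,-)]}{2h_v+E'_a-E'_b}.\tag{3}$$
By (2) and the oddness of $|S|$, the pairs $(a,b)$ and $(-b,-a)$ contribute equal terms. It now suffices to find a pair $(a,b)$ such that

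1. $\chi_S(a,+)\ne\chi_S(b,-)$;
2. $E'_{a'}-E'_{b'}\equiv E'_a-E'_b$ only if $(a',b')$ is $(a,b)$ or $(-b,-a)$;
3. $M_{ab}\not\equiv0$.

Indeed, for generic parameters of the smaller tree, (3) is then a rational function of $h_v$ with a pole, so it is not zero. Every branched tree can be grown from the three-leaf star by attaching leaves, and we use induction. Write $\mathbf 1=(1,\dots,1)$.

*The three-leaf star.* The smaller tree is the chain $1$–$2$–$3$, and $u=2$. Take $a=\mathbf1$ and $b=-\mathbf1$. Condition 1 holds because $|S|$ is odd, and condition 2 already holds at $J=0$. For condition 3, label basis states by their sets of minus signs and put
$$\alpha=\frac1{2(h_1+h_2)},\qquad\beta=\frac1{2(h_2+h_3)},\qquad\zeta=\frac{\alpha+\beta}{2(h_1+h_3)} .$$
Up to normalization and terms of third order,
$$\begin{aligned}|\psi'_a\rangle&=|\emptyset\rangle+\alpha J_{12}|12\rangle+\beta J_{23}|23\rangle+\zeta J_{12}J_{23}|13\rangle,\\ |\psi'_b\rangle&=|123\rangle-\alpha J_{12}|3\rangle-\beta J_{23}|1\rangle+\zeta J_{12}J_{23}|2\rangle .\end{aligned}$$
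The leading term of $\langle\psi'_b|Z_2|\psi'_a\rangle$ is thus
$$2(\zeta-\alpha\beta)J_{12}J_{23}=\frac{h_2J_{12}J_{23}}{(h_1+h_2)(h_2+h_3)(h_1+h_3)}\ne0 .$$

*The inductive step.* Now the smaller tree is branched, so $|V'|\ge4$. Since $\emptyset\ne S\ne V$, there is $w\in V'$ such that exactly one of $v,w$ lies in $S$. Take $a=\mathbf1$, and let $b$ differ from $a$ only at $w$. Then condition 1 holds.

By the induction hypothesis, the identity in condition 2 forces
$$\chi_R(a')-\chi_R(b')=\chi_R(a)-\chi_R(b)$$
for all $R\subset V'$ of size one or three. The singletons give $a'_w=1$, $b'_w=-1$ and $a'_j=b'_j$ for $j\ne w$. The triples $\{w,j,k\}$ give $a'_ja'_k=1$. Hence $(a',b')$ is $(a,b)$ or $(-b,-a)$.

For condition 3, number the path from $u$ to $w$ as $1,\dots,\ell$. Give its edges small nonzero couplings and switch off all other edges. Introduce the Jordan–Wigner operators [14]
$$\gamma_{2j-1}=X_1\cdots X_{j-1}Z_j,\qquad\gamma_{2j}=X_1\cdots X_{j-1}Y_j .\tag{4}$$
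They are anticommuting involutions with $X_j=i\gamma_{2j-1}\gamma_{2j}$ and $Z_jZ_{j+1}=i\gamma_{2j}\gamma_{2j+1}$. The Hamiltonian $H'$ of the smaller tree therefore satisfies
$$[H',\gamma_k]=2i(t_{k-1}\gamma_{k-1}-t_k\gamma_{k+1}),\qquad 1\le k<2\ell,$$
where $t_0=0$ and $(t_1,t_2,t_3,\dots)=(h_1,J_{12},h_2,\dots)$ has no zero entry. If $\langle\psi'_b|\gamma_1|\psi'_a\rangle$ vanished, this recursion would make every $\langle\psi'_b|\gamma_k|\psi'_a\rangle$ vanish. But the element with $k=2\ell-1$ tends to $1$ as $J\to0$. Since $\gamma_1=Z_u$, condition 3 follows. ∎

### 3.2 One subpulse as a lookup table

Proposition 3 and Kronecker's theorem already show that one subpulse can approximate any gate $\exp(-i\sum_{S\in\mathcal O}\phi_SX_S)$. To bound its amplitude, we adapt the Wronskian method used for sums of square roots in [15].

**Lemma 4.** *Let $A,B$ be Hermitian $d\times d$ matrices, and let $A$ have simple spectrum. A linear combination of the eigenvalues of $A+zB$ that is not identically zero vanishes at $z=0$ to order at most $d^4$.*

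**Proof:** Choose $r\le d$ of the eigenvalues that form a basis of their span, and let $\mathcal W\not\equiv0$ be their Wronskian. The eigenvalues continue analytically away from the zeros of the discriminant, of which there are at most $d(d-1)$. Continuation along a loop permutes them, so it acts on their span by a linear map whose order divides $d!$. Hence $\mathcal W^{d!}$ is single-valued.

The eigenvalues are $O(1+|z|)$. Cauchy's estimates give $\mathcal W=O(|z-z_0|^{-r(r-1)/2})$ near each zero $z_0$ of the discriminant, and $\mathcal W=O(|z|)$ at infinity. Thus $\mathcal W^{d!}$ is rational, and counting its poles gives
$$\operatorname{ord}_0\mathcal W\le1+d^2(d-1)^2/2 .$$
A combination that vanishes to order $\nu$ can be included in a basis, so $\operatorname{ord}_0\mathcal W\ge\nu-r+1$. It follows that $\nu\le d^4$. ∎

**Proposition 5.** *For a branched tree and $0<\eta\le1/2$, there are $H_*=H(h,J)$ and $\Lambda_*\le\exp(Cd^9\log(d/\eta))$ with the following properties. The amplitudes of $H_*$ are at most $d$, and its eigenvalues are at least $1$ apart. For any real numbers $\phi_S$, every interval of length $\Lambda_*$ contains a $\Lambda$ with*
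$$\Big\|e^{-i\Lambda H_*}-\exp\Big(-i\sum_{S\in\mathcal O}\phi_SX_S\Big)\Big\|\le\eta .$$

**Proof:** Write $\theta=(h,J)\in\mathbb R^{2n-1}$ and $\theta^0=(1,2,\dots,2^{n-1};0)$. The eigenvalues at $\theta^0$ are the odd integers of modulus less than $d$. For complex $\theta$ with $\|\theta-\theta^0\|_1<1$ they stay in disjoint unit discs, so they are holomorphic and bounded by $d$.

Put $Q=\lceil(d/\eta)^5\rceil$. For $\mathbf k\in\mathbb Z^{\mathcal O}$ with $0<\|\mathbf k\|_\infty\le Q$, let $F_{\mathbf k}=\sum_Sk_S\omega_S$. This function is bounded by $Qd^2$, and it is nonzero by Proposition 3. Its lowest homogeneous part at $\theta^0$ has degree $\nu=\nu(\mathbf k)\le d^4$, by Lemma 4 applied in a direction where that part is nonzero. The product of all these parts has degree at most $\Delta=d^4(2Q+1)^d$, so it is nonzero at some $\xi\in\{0,\dots,\Delta\}^{2n-1}$.

In the basis $|s\rangle$, the matrix $H(\xi)$ has integer entries, and all energy denominators at $\theta^0$ divide $(2d)!$. By the Rayleigh–Schrödinger recursion, the coefficient of $z^j$ in $E_s(\theta^0+z\xi)$ lies in $((2d)!)^{-j}\mathbb Z$. The coefficient of $z^\nu$ in $F_{\mathbf k}(\theta^0+z\xi)$ therefore has modulus at least $\beta_0=d^{-1}((2d)!)^{-d^4}$.

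Let $\rho=1/(4n\Delta)$. For $0<z\le\rho/2$, Cauchy's estimate bounds the sum of the higher terms by $2Qd^2(z/\rho)^{\nu+1}$. Choose
$$z=\frac{\eta\beta_0\rho^{d^4+1}}{4Qd^2},\qquad H_*=H(\theta^0+z\xi).$$
At this point $|F_{\mathbf k}|\ge\delta:=\beta_0z^{d^4}/2$ for all the vectors $\mathbf k$, and $\log(1/\delta)\le Cd^9\log(d/\eta)$. Moreover, $\|H(z\xi)\|\le\eta/(8d^2)$. This gives the claims on amplitudes and gaps. Integrating the resolvent over unit circles shows that each eigenprojection is within $\eta/(4d^2)$ of $|s\rangle\langle s|$. Hence, for every $\Lambda$,
$$\Big\|e^{-i\Lambda H_*}-\exp\Big(-i\Lambda\sum_{S\in\mathcal O}\omega_SX_S\Big)\Big\|\le\eta/2 .\tag{5}$$

We finish with the classical positive-kernel proof of Kronecker's theorem [16]. Expand
$$\Psi(\Lambda)=\prod_{S\in\mathcal O}\cos^{2Q}\frac{\Lambda\omega_S-\phi_S}2=\sum_{\|\mathbf k\|_\infty\le Q}a_{\mathbf k}\,e^{i\mathbf k\cdot(\Lambda\omega-\phi)} .$$
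The coefficients are nonnegative and sum to one, and $a_0\ge(2Q+1)^{-d}$. Over any interval of length $\Lambda_*=4(2Q+1)^d/\delta$, the mean of $\Psi$ is therefore at least $\frac12(2Q+1)^{-d}$.

If some $\Lambda\omega_S-\phi_S$ is farther than $\eta/(2d)$ from $2\pi\mathbb Z$, then
$$\Psi(\Lambda)\le e^{-Q\eta^2/(16d^2)}<\tfrac12(2Q+1)^{-d},$$
where we used $d/\eta\ge32$. So the interval contains a $\Lambda$ at which all phases are within $\eta/(2d)$ of their targets. Together with (5), this proves the claim. ∎

### 3.3 The approximation of Lipschitz functions

The first subpulse writes $x$ into a short bit string. It uses random frequencies, as in random Fourier features [17] and information-theoretic phase estimation [18].

**Lemma 6.** *Let $\tau\ge1$ and $q\ge C\log(\tau/\epsilon)$. There are numbers $g_k,J_k\in[-100\tau,100\tau]$ and a map $\hat x:\{\pm1\}^q\to[-1,1]$ with $\hat x(-s)=\hat x(s)$ such that the following holds for every $x\in[-1,1]$. Measuring $X$ on each qubit of*
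$$\bigotimes_{k=1}^qe^{-i\tau[(x+J_k)Z+g_kY]}|0\rangle\tag{6}$$
*gives a string $s$ with $|\hat x(s)-x|\le13/\tau$, with probability at least $1-\epsilon/8$.*

**Proof:** Draw $u_k\in[-\frac12,\frac12]$ and $\varphi_k\in[0,2\pi]$ independently and uniformly. The functions
$$\mu_k(x)=\sqrt{1-u_k^2}\,\sin(2\tau u_kx+\varphi_k)$$
are $\tau$-Lipschitz, and $\mathbb E\,\mu_k(x)\mu_k(y)=\kappa(x-y)$ with
$$\kappa(z)=\frac12\int_{-1/2}^{1/2}(1-u^2)\cos(2\tau uz)\,du .$$
Here $\kappa(0)=11/24$, and integration by parts gives $|\kappa(z)|\le1/(2\tau|z|)$.

Take a grid $\Gamma\subset[-1,1]$ of at most $25\tau$ points that comes within $1/(24\tau)$ of every input. For large $C$ we have $2|\Gamma|^2e^{-q/1152}\le\epsilon/8$. By Hoeffding's inequality, we can fix the $u_k$ and $\varphi_k$ so that
$$\Big|\frac1q\sum_k\mu_k(y')\mu_k(y)-\kappa(y'-y)\Big|\le\frac1{24}\qquad\text{for all }y,y'\in\Gamma .$$

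Choose $R_k\in[96\tau,100\tau]$ with $2\tau R_k=\varphi_k$ modulo $2\pi$, and set $J_k=R_ku_k$ and $g_k=R_k\sqrt{1-u_k^2}$. The outcomes $s_k$ are independent, with means
$$\frac{g_k}{\Omega_k}\sin(2\tau\Omega_k),\qquad\Omega_k^2=g_k^2+(x+J_k)^2=(R_k+u_kx)^2+(1-u_k^2)x^2 .$$
Since $|\Omega_k-R_k-u_kx|\le1/R_k$ and $|\Omega_k-R_k|\le1$, each mean is within $4\tau/R_k\le1/24$ of $\mu_k(x)$.

Put $\sigma_y(s)=q^{-1}\sum_ks_k\mu_k(y)$, and let $\hat x(s)$ be the smallest $y\in\Gamma$ that maximizes $|\sigma_y(s)|$. This map is even. If $x'$ is a grid point nearest to $x$, then the mean of $\sigma_y$ is within $3/24$ of $\kappa(x'-y)$. By Hoeffding's inequality again, all the $\sigma_y$ are within $4/24$ of these values with probability at least $1-\epsilon/8$. In that event $|\sigma_{x'}|\ge7/24$, whereas $|\sigma_y|\le5/24$ whenever $|y-x'|\ge12/\tau$. ∎

**Proof of Theorem 2:** Extend three edges at a branch vertex to a spanning tree, and color the tree with two colors. In the larger color class, choose $q=\lfloor n/2\rfloor-1$ qubits $v_1,\dots,v_q$ different from $o$. Choose a tree neighbor $v_k'$ of each, and take
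$$H_1=\sum_k\big(g_kY_{v_k}+J_kZ_{v_k}Z_{v_k'}\big).$$
The undriven qubits, including $o$ and all the $v'_k$, stay in $|0\rangle$. The first subpulse therefore leaves $v_1,\dots,v_q$ exactly in the state (6).

Put $\phi(s)=\frac12\arccos f_0(\hat x(s))$ and consider the gate
$$U_*=\exp\big(-i\,\phi(X_{v_1},\dots,X_{v_q})\,X_o\big).$$
Applied after the first subpulse, it gives the output $\mathbb E\cos2\phi(s)=\mathbb E f_0(\hat x(s))$. By Lemma 6, this is within $13L/\tau+\epsilon/4=\epsilon/2$ of $f_0(x)$.

Since $\phi$ is even and $q+1<n$, the exponent of $U_*$ contains only operators $X_S$ with $S\in\mathcal O$. Apply Proposition 5 with $\eta=\epsilon/8$ to the interval starting at $48\sqrt d\,n^2\tau^2/\epsilon$. We obtain $\Lambda$ with $\|e^{-i\Lambda H_*}-U_*\|\le\epsilon/8$, and we set $H_2=\Lambda H_*/\tau$.

It remains to show that the data term is harmless during the second subpulse. Each eigenvector of $H_*$ is an eigenvector of $X_V$, which anticommutes with $D$. Hence $B=\tau xD$ has zero diagonal in this eigenbasis. The gaps of $\Lambda H_*$ are at least $\Lambda$, so
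$$\|\Sigma_{\Lambda H_*}(t)\|\le2\|B\|_2/\Lambda\le2\sqrt d\,n\tau/\Lambda .$$
Lemma 1 gives $\|W_{\Lambda H_*}(B)-I\|\le\epsilon/8$. By (1), the second subpulse is within $\epsilon/4$ of $U_*$, which changes the output by at most $\epsilon/2$.

Finally, $\tau$ and $1/\epsilon$ are at most $d$, and $d$ is large when the constant in the theorem is large. All amplitudes are then below $\exp(d^{10})$. ∎

**Remark 1.** For $m$ features, replace $xD$ by $\sum_vx_{j(v)}Z_v$ and measure Lipschitz constants in the maximum norm. Divide the $v_k$ into $m$ nearly equal groups, assign one feature to each group, and apply Lemma 6 to each with $\epsilon/m$. The joint decoder is still even. The same proof shows that two subpulses on $O(m\log(mL/\epsilon))$ qubits suffice.

## 4 Limits of the expressive power

We now show that the branch point and the second subpulse are both needed, and that the other resources cannot be reduced much.

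**Theorem 7.** *Suppose that the model on $G$ with $K$ subpulses and duration at most $T$ is $(L,\epsilon)$-expressive. All lengths and amplitudes may depend on the target. Then:*

*(a) if $G$ is a chain or a ring, $Kn^2\log(nKT/\epsilon)\ge cL/\epsilon$;*

*(b) if $K=1$, $p\,(n+\log T)\ge cL$;*

*(c) if the amplitudes are at most $A\ge1$, $Kp\log(pKAT/\epsilon)\ge cL/\epsilon$;*

*(d) in all cases, $K4^n\log(nKT/\epsilon)\ge cL/\epsilon$ and $nT\ge cL/\epsilon$.*

Only part (c) restricts the amplitudes, so the other parts cannot be proved by rounding the parameters.

### 4.1 The effect of unbounded amplitudes

On every graph, the data-dependent factor in (1) ranges over a small set.

**Lemma 8.** *Let $b\ge1$ and $0<\eta\le1/2$. The space $\mathcal H_G$ can be partitioned into at most $(db/\eta)^{Cp}$ classes such that $\|W_H(B)-W_{H'}(B)\|\le\eta$ whenever $H,H'$ lie in the same class and $\|B\|\le b$.*

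**Proof:** The map $\operatorname{ad}H=[H,\cdot\,]$ is Hermitian on the $d^2$-dimensional Hilbert–Schmidt space. Put $\mathcal R_H=(\operatorname{ad}H+i)^{-1}$. The real and imaginary parts of its entries lie in $[-1,1]$. They are ratios of polynomials of degree at most $2d^2$ in the $p$ amplitudes, with the positive denominator $|\det(\operatorname{ad}H+i)|^2$.

Fix an integer $N_0\ge1$, and classify $H$ by comparing these $2d^4$ numbers with all multiples of $1/N_0$ in $[-1,1]$. Warren's theorem, in the form of [19], states that $r\ge p$ real polynomials of degree at most $\Delta$ in $p$ variables have at most $(8e\Delta r/p)^p$ sign patterns in $\{-,0,+\}^r$. There are thus at most $(Cd^6N_0)^p$ classes. Within each class, $\|\mathcal R_H-\mathcal R_{H'}\|\le2d^2/N_0$.

We have $\Sigma_H(t)=g(\operatorname{ad}H)B$, where $g(y)=\int_0^te^{-iuy}du$ and $0\le t\le1$. Put $\varrho(y)=(y+i)^{-1}$. The function $g$ is 1-Lipschitz, and $|g|\le\min(1,3|\varrho|)$. We claim that
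$$|g(y)-g(y')|^3\le72\,|\varrho(y)-\varrho(y')|.\tag{7}$$
Abbreviate $\varrho=\varrho(y)$ and $\varrho'=\varrho(y')$, and assume $|\varrho'|\le|\varrho|$. If $|\varrho'|\ge|\varrho|/2$, the left side is at most $36|\varrho|^2|y-y'|\le72|\varrho-\varrho'|$. Otherwise it is at most $24|\varrho|\le48|\varrho-\varrho'|$.

Let $P,P'$ be spectral projections of $\operatorname{ad}H,\operatorname{ad}H'$ for the eigenvalues $y,y'$. Then
$$P[g(\operatorname{ad}H)-g(\operatorname{ad}H')]P'=[g(y)-g(y')]PP',$$
and the same identity holds for $\varrho$. By (7), this operator has norm at most $(72\|\mathcal R_H-\mathcal R_{H'}\|)^{1/3}$. Summing over at most $d^4$ pairs of projections gives
$$\|\Sigma_H(t)-\Sigma_{H'}(t)\|\le\sqrt d\,b\,d^4\,(144d^2/N_0)^{1/3}.$$
By Lemma 1, it suffices to take $N_0=\lceil(db/\eta)^C\rceil$. ∎

Apply this with $b=nT$. Since $W_H(B)$ is 1-Lipschitz in $B$, we may also round the length $\tau$ in $\tau xD$ to a multiple of $\eta/n$. The first factor in (1) is then within $2\eta$, uniformly in $x$, of one of
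$$\mathcal N(\eta)\le\exp\big(Cp\,[\,n+\log(T/\eta)]\big)\tag{8}$$
fixed unitary-valued functions.

### 4.2 Proof of Theorem 7

Place $N=\lfloor L/(2\epsilon)\rfloor+1$ points in $[-1,1]$ at spacing $4\epsilon/L$. Every assignment of values $\pm2\epsilon$ to them extends to an admissible target. A function within $3\epsilon/2$ of that target has the same signs at these points. Hence any set of functions that covers the outputs of the model within $\epsilon/2$ has at least $2^N$ members.

**(a)** A product of $n$ rotations about the $z$-axes conjugates $\tau H$ into a Hamiltonian containing only $X_j$ and $Z_jZ_{j+1}$. By (4), every term is quadratic in the $\gamma_j$ except the closing bond of the ring, which is $Z_nZ_1=-iX_V\gamma_{2n}\gamma_1$. On each eigenspace of the conserved parity $X_V$, the Hamiltonian therefore agrees with an operator $i\sum_{j<k}a_{jk}\gamma_j\gamma_k$, where $(a_{jk})$ is real and antisymmetric.

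An orthogonal change of the $\gamma_j$ brings this operator to the form $\sum_k\lambda_k\,i\tilde\gamma_{2k-1}\tilde\gamma_{2k}$, a combination of commuting involutions. Reducing the $\lambda_k$ modulo $2\pi$ preserves its exponential and makes $|a_{jk}|\le\pi$. Thus $e^{-i\tau H}$ is determined by at most $4n^2$ numbers in $[-\pi,\pi]$, and it is 2-Lipschitz in each. These unitaries have an $\eta$-net of size $(Cn^2/\eta)^{4n^2}$.

Combine this net with (8), taking $\eta=\epsilon/(12K)$ and using $p\le3n$. The propagators are covered within $\epsilon/4$, and the outputs within $\epsilon/2$, by $\exp(CKn^2\log(nKT/\epsilon))$ functions. This number must be at least $2^N$.

**(b)** With one subpulse, the factor $e^{-i\tau H}$ only changes the initial state, so Nayak's argument for random access codes [20] applies. Take $N'=\lfloor L\rfloor+1$ points $x_j$ at spacing $2/L$. For every $y\in\{\pm1\}^{N'}$, some pulse has $y_jf(x_j;\Theta)\ge1/2$ for all $j$.

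By (8) with $\eta=1/16$, there is a set of at least $2^{N'}/\mathcal N$ strings $y$ whose pulses share one representative $W(x)$. Using $W$ changes their outputs by at most $1/4$. Let $y$ be uniform on this set, and let a register $\mathsf Q$ hold the corresponding state $e^{-i\tau H}|0\rangle^{\otimes n}$. The fixed measurement $W(x_j)^\dagger Z_oW(x_j)$ returns $y_j$ with probability at least $5/8$.

Write $\mathsf S$ for entropy in bits and $h_2$ for the binary entropy. Holevo's bound, subadditivity of conditional entropy and Fano's inequality give
$$N'-\log_2\mathcal N-n\le\mathsf S(y|\mathsf Q)\le\sum_j\mathsf S(y_j|\mathsf Q)\le N'h_2(3/8).$$
Since $h_2(3/8)<1$, the claim follows from (8).

**(c)** Round the amplitudes toward zero to multiples of $\epsilon/(8pT)$, and the lengths to multiples of $\epsilon/[8K(n+pA)]$. This changes the propagator by at most $\epsilon/4$ and leaves at most $(CpKAT/\epsilon)^{K(p+1)}$ pulses.

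**(d)** For the first bound, repeat the count in (a) with an $\eta$-net of the whole unitary group, which has size $(C/\eta)^{2d^2}$. For the second, approximate the target with alternating values $\pm2\epsilon$. The output has at least $N-1$ zeros in $[-1,1]$, and its modulus at the first point is at least $\epsilon$. It extends to an entire function bounded by $e^{2nT|\operatorname{Im}x|}$. Jensen's formula on the disc of radius $4$ about that point gives $(N-1)\log2\le8nT+\log(1/\epsilon)$. Together with $nT\ge1$, this implies $nT\ge cL/\epsilon$. ∎

### 4.3 Comparison with gate-based models

Consider circuits of $K$ gates, each an arbitrary two-qubit unitary or an encoding gate $e^{-iwxZ_v}$ with $|w|\le T$. After relabeling, at most $2K+1$ qubits are involved. Discretizing every gate to accuracy $\epsilon/(4K)$, as in [6], covers the outputs within $\epsilon/2$ by $(KT/\epsilon)^{CK}$ functions. Expressivity therefore requires $K\log(KT/\epsilon)\ge cL/\epsilon$.

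Put $R=L/\epsilon$, and give every model the duration $T=104R$ of Theorem 2. The results compare as follows.

| Model | Size for $(L,\epsilon)$-expressivity |
|---|---|
| Gates, any connectivity | $\Omega(R/\log R)$ gates |
| Pulses on a chain or ring, any width and depth | $\Omega(\sqrt{R/\log R})$ amplitudes |
| One subpulse, any graph (at $\epsilon=1/2$) | $\Omega(\sqrt R)$ amplitudes |
| Two subpulses, any branched graph on $\lceil C\log R\rceil$ qubits | $O(\log R)$ nonzero amplitudes |

In particular, adding a single chord to the ring of [1] moves it from the second row to the last, without changing its Lie algebra.

For two subpulses of this duration, Theorem 7(d) requires $n=\Omega(\log R)$. At $n=O(\log R)$, it requires $T=\Omega(R/\log R)$, and part (c) requires $\log A\ge R^{1-o(1)}$. Theorem 2 achieves $T=O(R)$ and $\log A=R^{O(1)}$.

## 5 Concluding remarks

We have determined on which connectivity graphs two subpulses give a universal approximator of logarithmic width. On a chain or a ring, each control Hamiltonian is free-fermionic and stores only polynomially many bits, however strong it is. One branch point supplies exponentially many independent phases, and two subpulses are enough to use them. Controllability does not detect this difference.

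The results also qualify comparisons between pulses and gates at equal parameter count. Information about the target can be stored in the dynamic range of a single amplitude, so such comparisons need to account for amplitudes as well. We make no claim that the construction can be trained or that it tolerates noise.

Two questions remain open. One is the exact power of $L/\epsilon$ needed in $\log A$. The other is whether the factor $\log T$ in Theorem 7(a) is necessary: over extremely long times the data term itself breaks the free-fermion structure, and it might then play the role of a branch point.
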